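# The Price of a Trusted Center: Lifted Optimization Cannot Reproduce Game-Theoretic Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium of a monotone game can be selected by a trusted center, which optimizes over the equilibrium set $V$, or by a second game played over $V$. We determine how well the first mechanism can imitate the second. The center may use $N$ copies of $V$, arbitrary auxiliary variables, and arbitrary nonconvex or hierarchical objectives. For smooth strongly monotone upper-level games in dimension at least three, we prove a dichotomy: either a single function reproduces the selection, or no finite $N$ does and the best error is $e^{-\Theta(N)}$. For linear paramonotone games of angle $\theta$, we find the best relative error of a regular center exactly: under a dimension condition, it is $\tan^N(\theta/2)$. As an application, the cycles of projections onto $m\ge3$ convex sets have no lifted variational characterization, even in the plane. In high dimension their best regular approximation has relative error exactly $\tan^N(\frac\pi4-\frac\pi{2m})$.

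## 1 Introduction

A Nash equilibrium is defined by several minimization problems at once, and it is an old question when one minimization problem can take their place [15]. The question is central to equilibrium selection. A monotone game with shared constraints may have a whole convex set $V$ of variational generalized Nash equilibria (v-GNE). The established way to choose among them is to minimize a function over $V$ [2, 20], which presupposes a center trusted to design that function. Matsuo, Kume and Yamada [14] proposed to let the players choose through a second game.

**Problem 1.1 (Upper-level v-GNE problem [14]).** Let $X=\mathcal H_1\times\dots\times\mathcal H_m$ be a product of finite-dimensional real Hilbert spaces. Player $i$ has an upper-level cost $f_i:X\to\mathbb R$, convex and differentiable in $x_i$. Put $G=(\nabla_1f_1,\dots,\nabla_mf_m)$. Given the lower-level equilibrium set $V$, solve
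$$\mathrm{VI}(V,G):\qquad\text{find }x^\star\in V\text{ such that }\langle G(x^\star),y-x^\star\rangle\ge0\quad(\forall y\in V).$$

Let $\mathcal K$ be the class of nonempty compact convex subsets of $X$, and let $\mathcal K_\times$ be the subclass of products $K_1\times\dots\times K_m$. Every $V\in\mathcal K$ is a lower-level equilibrium set: give all players the cost $\frac12d(\cdot,V)^2$.

Algorithms for Problem 1.1 have been studied extensively [3, 4, 14, 18], and notions of fair selection are examined in [10]. A more basic question is whether the model goes beyond optimization at all. The evidence offered in [14] is the theorem of Baillon, Combettes and Cominetti [1]: cycles of projections, an instance of Problem 1.1, are not the minimizers of any fixed function (Fact 2.3).

That theorem excludes only one function of one point of $V$. Reformulations routinely use several copies of the feasible set, auxiliary variables and hierarchies of objectives, and these devices do add power (Example 4.1). The theorem also says nothing about approximation. We therefore allow the center all of these devices.

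**Definition 1.2 (Center).** A *center of size* $N\ge1$ consists of a set $\mathcal P$ of *plans*, a total preorder $\preceq$ on $\mathcal P$, and maps $w:\mathcal P\to X^N$ and $r:\mathcal P\to X$. These data may depend on $G$ but not on $V$.

1. A plan $p$ is *feasible* for $V$ if $w(p)\in V^N$. It is *optimal* if, in addition, $p\preceq p'$ for all feasible $p'$. In that case $r(p)$ is an *output* for $V$.
2. A center *on* a class $\mathcal C\subset\mathcal K$ has an optimal plan for every $V\in\mathcal C$. It is *exact* if every output for every $V\in\mathcal C$ solves $\mathrm{VI}(V,G)$.
3. A center is *regular* if, for each compact $U\subset X^N$, the set $w^{-1}(U)$ is empty or has a least element.

**Problem 1.3 (Price of a center).** Which upper-level games have an exact center of some finite size? For the others, what is the smallest error of a center of size $N$?

**Remark 1.4 (On Definition 1.2).**

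(i) The definition covers every program
$$\text{minimize }\Phi(w_1,\dots,w_N,z)\quad\text{subject to }w_1,\dots,w_N\in V,\ \ (w,z)\in\mathcal P,$$
followed by any post-processing $r$. No convexity, continuity or measurability is required. The objective may be a lexicographic list of functions. The models in [1, 2, 20] have $N=1$.

(ii) Such a program is regular if $\mathcal P$ is closed, $z$ ranges over a compact set, and the finitely many objectives are lower semicontinuous.

(iii) Consider $N$ successive minimizations of lower semicontinuous functions over $V$, each chosen arbitrarily from the earlier results, with ties broken by coordinates. They form a regular center: compare two tuples at the first entry where they differ.

(iv) Gap functions [6] and self-dual principles [8] are not centers. Their objectives depend on $V$ through a maximization over $V$.

We answer Problem 1.3 with three main results.

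- **Irreducibility (Theorems 3.1 and 3.2).** If a first-order integrability condition fails at one point, then every center of size $N$ has error at least $c^N$. For smooth strongly monotone games with $\dim X\ge3$, this is the only obstruction to exactness.
- **The exact price (Theorem 3.3).** For a linear paramonotone game of angle $\theta$ and sufficient multiplicity, the least relative error of a regular center is $\tan^N(\theta/2)$. Convex quadratic objectives attain it. Without paramonotonicity the error can decay as slowly as $1/N$ (Corollary 3.6).
- **Cycles (Theorem 3.7).** The theorem of [1] holds for all finite lifts, with a quantitative bound. For regular centers in high dimension we obtain the exact error.

The case $N=1$ of the dichotomy is essentially the integrability theory of revealed preference [12, 19]; see [5] for a nonsmooth theory. The small loops in Appendix B are the Ville cycles of [12]. A center with $N>1$ can evade a loop by retaining some of its points, and we defeat it by nesting loops at many scales. Our viewpoint there is that of bases in LP-type problems [7].

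The upper bound in Theorem 3.3 is a Peaceman–Rachford iteration [13] in a suitable metric. Giselsson [9] obtained its contraction factor and proved tightness for that iteration. Our lower bound borrows tridiagonal instances and orthogonal invariance from information-based complexity [16]. However, a center optimizes over all of $V^N$ at once, so there is no sequence of queries for an adversary to answer. The new step is a geometric statement about *arbitrary* $N$-tuples (Proposition 3.4).

Section 2 collects preliminaries. Section 3 presents the results and their application to cycles. Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendices.

**Notation.** $P_V$ is the metric projection onto $V$, and $B(x;t)$ is an open ball. For a positive definite $M$, $\|y\|_M^2=\langle My,y\rangle$. The pseudoinverse of $Q$ is $Q^\dagger$. We regard $\mathbb C^n$ as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}(y^*x)$, and write $\mathrm i$ for the imaginary unit and $\mathrm U(n)$ for the unitary group. Inequalities between Hermitian matrices are in the semidefinite order.

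## 2 Preliminaries

### 2.1 Integrability and the Angle of a Game

To treat $\mathcal K$ and $\mathcal K_\times$ together, fix a decomposition $X=X_1\times\dots\times X_b$ and write $G=(G_1,\dots,G_b)$. We use $b=1$ for $\mathcal K$, and $b=m$ with $X_i=\mathcal H_i$ for $\mathcal K_\times$.

**Definition 2.1 (Integrability).** Let $G$ be $C^1$, and suppose $G_i(x)\ne0$ for every $i$. With $J=DG(x)$, put
$$T(x)=\{u\in X\mid \langle G_i(x),u_i\rangle=0\ (\forall i)\},\qquad \omega_i(u,v)=\langle (Ju)_i,v_i\rangle-\langle (Jv)_i,u_i\rangle .$$
We call $G$ *integrable at* $x$ if $\sum_i\alpha_i\omega_i$ vanishes on $T(x)\times T(x)$ for some nonzero $\alpha\in[0,\infty)^b$. Otherwise $G$ is *nonintegrable at* $x$.

For $b=1$ this is the Frobenius condition for the hyperplanes $G(x)^\perp$.

Next let $G\neq0$ be linear and paramonotone, that is, monotone and such that $\langle Gx,x\rangle=0$ implies $Gx=0$. Paramonotonicity is the standing assumption on the upper level in [14]. Put $Q=(\frac12(G+G^{\mathsf T}))^{1/2}$ and $Y=\operatorname{ran}Q$. Both $G$ and $G^{\mathsf T}$ vanish on $\ker Q$. Hence
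$$G=QFQ,\qquad F=\mathrm{Id}+S,\tag{1}$$
with $S$ skew-symmetric on $Y$.

**Definition 2.2 (Angle and relative error).** The *angle* of $G$ is $\theta=\arctan\|S\|\in[0,\frac\pi2)$. If $\theta>0$, its *multiplicity* is $\frac12\dim\ker(S^2+\tan^2\theta\,\mathrm{Id})$. Put $|x|_G=\langle Gx,x\rangle^{1/2}=\|Qx\|$. The *relative error* of a center on $\mathcal C$ is the infimum of the $\varepsilon$ such that
$$|x-x^\star|_G\le\varepsilon|x^\star|_G$$
for all $V\in\mathcal C$, all outputs $x$ for $V$, and all solutions $x^\star$ of $\mathrm{VI}(V,G)$.

By (1), $x^\star\in V$ solves $\mathrm{VI}(V,G)$ exactly when $Qx^\star$ is the unique solution of $\mathrm{VI}(QV,F)$. So the choice of $x^\star$ is immaterial. For a network game $G=A\otimes\mathrm{Id}$ on $\mathcal H^m$, the angle is that of the matrix $A$, and the multiplicity is at least $\dim\mathcal H$.

### 2.2 Cycles as Upper-Level Equilibria

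Let $X=\mathcal H^m$, with indices read modulo $m$. A *cycle* of $(K_1,\dots,K_m)$ is a point $x$ with $x_i=P_{K_i}(x_{i-1})$ for all $i$. Equivalently, $x$ solves $\mathrm{VI}(K_1\times\dots\times K_m,G_{\rm cyc})$, where
$$G_{\rm cyc}(x)=(x_i-x_{i-1})_{i=1}^m$$
comes from the costs $f_i(x)=\frac12\|x_i-x_{i-1}\|^2$.

The operator $G_{\rm cyc}$ is normal, with eigenvalues $1-e^{2\pi\mathrm ik/m}$. It is therefore paramonotone, with angle $\frac\pi2-\frac\pi m$. Since $|x|^2_{G_{\rm cyc}}=\frac12\sum_i\|x_i-x_{i-1}\|^2$, Definition 2.2 measures the error in the edges of the cycle.

**Fact 2.3 ([1, Thm. 2.3]).** Let $m\ge3$ and $\dim\mathcal H\ge2$. No $\Phi:\mathcal H^m\to\mathbb R$ has the cycles as its set of minimizers over $K_1\times\dots\times K_m$ for all nonempty closed convex $K_1,\dots,K_m$.

## 3 Main Results and Application

### 3.1 Irreducibility of the Upper-Level Game to a Center

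The first theorem makes no regularity assumption on the center.

**Theorem 3.1 (Obstruction to all finite lifts).** *Let $G$ be monotone, $C^1$, and nonintegrable at some $\bar x$. There is $c\in(0,1)$ with the following property. For every $N$ and every center of size $N$ on the products of polytopes in $X_1,\dots,X_b$, there are two such products $V,V'\subset B(\bar x;1)$ for which:*

1. *one plan is optimal for both $V$ and $V'$;*
2. *$\mathrm{VI}(V,G)$ and $\mathrm{VI}(V',G)$ have unique solutions $x$ and $x'$, and $\langle G(x),x'-x\rangle\ge c^N$.*

*In particular, no center is exact.*

*Proof.* See Appendix B. □

**Theorem 3.2 (Dichotomy).** *Let $\dim X\ge3$ and $b=1$. Let $G$ be $C^2$, $\mu$-strongly monotone and $L$-Lipschitzian, with zero $x^\circ$. Let $e_N$ be the infimum of the $\varepsilon$ for which some center of size $N$ on $\mathcal K$ guarantees $\|x-x^\star\|\le\varepsilon\|x^\star-x^\circ\|$ for all $V$ and all outputs $x$.*

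1. *If $G$ is integrable at every $x\ne x^\circ$, then some continuous $\Phi:X\to\mathbb R$ satisfies $\operatorname{argmin}_V\Phi=\{x^\star\}$ for every $V\in\mathcal K$.*
2. *Otherwise no center is exact, and there are $c_1,c_2\in(0,1)$ with $c_1^N\le e_N\le c_2^N$ for all $N$.*

*Proof.* See Appendix C. □

Thus, within this class, a game that has an exact center of any size has one of size one. If $G$ is also affine, every hyperplane through the origin occurs as $T(x)$, so the first case holds exactly when $DG$ is symmetric.

### 3.2 The Exact Price of a Center

Let $G\ne0$ be linear and paramonotone, with the notation of (1). Put
$$\rho=\tan(\theta/2),\qquad M=\sec\theta\,\mathrm{Id}+(\tan^2\theta\,\mathrm{Id}+S^2)^{1/2}\quad\text{on }Y.$$

> **Algorithm 1 (An optimal center of size $N$).**
> Set $y_0=0$. For $k=1,\dots,N$:
> 1. Choose $w_k\in\operatorname{argmin}_{w\in V}\|Qw-M^{-1}(M-F)y_{k-1}\|_M^2$.
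> 2. Set $y_k=(M+F)^{-1}\bigl(2MQw_k-(M-F)y_{k-1}\bigr)$.
>
> Output $Q^\dagger y_N$.

Here $y_{k-1}$ is linear in $Qw_1,\dots,Qw_{k-1}$, and step 1 determines $Qw_k$ uniquely. Algorithm 1 is therefore the lexicographic minimization of $N$ convex quadratic functions over $V^N$. In particular, it is a regular center.

**Theorem 3.3 (Exact price).**

1. *Algorithm 1 has relative error at most $\rho^N$ on $\mathcal K$. Its last point $w_N\in V$ satisfies $|w_N-x^\star|_G\le2\rho^N|x^\star|_G$.*
2. *For each $\delta>0$, minimizing a single convex quadratic function over $V^N$, with a linear output map, achieves relative error at most $\rho^N+\delta$.*
3. *If $\theta>0$ has multiplicity at least $2N+1$, then every regular center of size $N$ on $\mathcal K$ has relative error at least $\rho^N$.*

Parts 1 and 2 are proved in Appendix D. Part 3 rests on a convex set whose position cannot be determined from any $N$ of its points.

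**Proposition 3.4 (A set that no $N$ points pin down).** *Let $\theta\in(0,\frac\pi2)$, $\rho=\tan(\theta/2)$ and $n=2N+1$. There are a compact convex subset $K$ of the closed unit ball of $\mathbb C^n$ and a unit vector $\xi$ solving $\mathrm{VI}(K,e^{-\mathrm i\theta}\mathrm{Id})$ with the following property. For all $w_1,\dots,w_N\in K$ there are $g_1,g_2\in\mathrm U(n)$ such that*
$$w_1,\dots,w_N\in g_1K\cap g_2K,\qquad\|g_1\xi-g_2\xi\|\ge2\rho^N .$$

*Proof.* See Appendix E. □

The points $w_j$ may include $\xi$ itself. Note that $g\xi$ solves $\mathrm{VI}(gK,e^{-\mathrm i\theta}\mathrm{Id})$ for every $g\in\mathrm U(n)$.

**Lemma 3.5.** *Take $K$ and $\xi$ from Proposition 3.4. Let $Z\subset X$ be compact and convex, and let $\psi:X\to\mathbb C^n$ be real-linear. Suppose that all the sets*
$$V_g=\{x\in Z\mid\psi(x)\in gK\},\qquad g\in\mathrm U(n),$$
*belong to $\mathcal C$. Then every regular center of size $N$ on $\mathcal C$ has a plan that is optimal for two sets $V_{g_1},V_{g_2}$ with $\|g_1\xi-g_2\xi\|\ge2\rho^N$.*

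*Proof.* The set $U=\bigcup_gV_g^N$ is compact, being the projection of a closed subset of $\mathrm U(n)\times Z^N$. Let $p$ be a least element of the nonempty set $w^{-1}(U)$, say with $w(p)\in V_g^N$. Apply Proposition 3.4 to the points $g^{-1}\psi(w_j(p))$, and multiply the two unitaries on the left by $g$. This gives $g_1,g_2$ with the stated separation and $w(p)\in V_{g_1}^N\cap V_{g_2}^N$. Every plan feasible for either set lies in $w^{-1}(U)$, so $p$ is optimal for both. □

*Proof of Theorem 3.3(3).* On $\ker(S^2+\tan^2\theta\,\mathrm{Id})$, the map $-S/\tan\theta$ is orthogonal with square $-\mathrm{Id}$. Use it as multiplication by $\mathrm i$, and identify a complex subspace of dimension $n=2N+1$ with $\mathbb C^n$. On this subspace, $F=e^{-\mathrm i\theta}\mathrm{Id}/\cos\theta$.

Let $Z$ be the image of its closed unit ball under $Q^\dagger$, and let $\psi=P_{\mathbb C^n}Q$. Then $V_g=Q^\dagger gK$, and $\mathrm{VI}(V_g,G)$ has the solution $Q^\dagger g\xi$, of seminorm one. By Lemma 3.5, one output serves two sets whose solutions are at $|\cdot|_G$-distance at least $2\rho^N$. Its error is at least $\rho^N$ for one of them. □

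The geometric rate can be lost without paramonotonicity. Put $\operatorname{gap}_V(x)=\max_{v\in V}\langle G(v),x-v\rangle$.

**Corollary 3.6 (Zero-sum upper level).** *Let $X=\mathcal H^2$ with $\dim\mathcal H\ge2N+2$, and let $f_1=-f_2=\langle x_1,x_2\rangle$. Consider regular centers of size $N$ on $\{V\in\mathcal K\mid V\subset B(0;2)\}$ whose outputs lie in $V$. Each has, for some $V$, an output with*
$$\operatorname{gap}_V(x)\ge\frac1{4e(N+1)}.$$
*The order $1/N$ is attained.*

*Proof.* Identify $x$ with $x_1+\mathrm ix_2$, so that $G=-\mathrm i\,\mathrm{Id}$, and work in a subspace $\mathbb C^n\times\mathbb C$. Use Proposition 3.4 with $\rho^2=N/(N+1)$. Then $\sigma=\cot\theta=(1-\rho^2)/(2\rho)$ lies in $[\frac1{2(N+1)},1]$. Take
$$Z=\{(y,t+\mathrm i)\mid\|y\|\le1,\ \tfrac\sigma2\|y\|^2\le t\le1\},$$
and let $\psi$ be the projection onto $\mathbb C^n$. For $x=(y,t+\mathrm i)\in V_g$ and $v=(g\xi,\frac\sigma2+\mathrm i)\in V_g$,
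$$\langle Gv,x-v\rangle=\langle-\mathrm ig\xi,y-g\xi\rangle+t-\tfrac\sigma2\ge\langle(\sigma-\mathrm i)g\xi,y-g\xi\rangle+\tfrac\sigma2\|y-g\xi\|^2 .$$
The last inner product is nonnegative because $\sigma-\mathrm i=e^{-\mathrm i\theta}/\sin\theta$. Lemma 3.5 gives an output with $\|y-g\xi\|^2\ge\rho^{2N}\ge1/e$, which proves the lower bound. The upper bound follows from Fact A.2(ii) and Remark 1.4(iii). □

### 3.3 No Lifted Variational Characterization of Cycles

**Theorem 3.7.** *Let $m\ge3$, $\dim\mathcal H\ge2$, $G=G_{\rm cyc}$ and $\rho_m=\tan(\frac\pi4-\frac\pi{2m})$.*

1. *There is $c>0$ such that, for every $N$, every center of size $N$ on $\mathcal K_\times$ has relative error at least $c^N$. In particular, none is exact.*
2. *Algorithm 1 has relative error at most $\rho_m^N$.*
3. *If $\dim\mathcal H\ge8N+4$, every regular center of size $N$ on $\mathcal K_\times$ has relative error at least $\rho_m^N$.*

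*Proof.* See Appendix F. □

Fact 2.3 follows from the case $N=1$ of part 1. Part 3 requires an argument beyond Theorem 3.3, because the center is now tested only on product sets. For $m=2$ the formula gives $\rho_2=0$, in agreement with the description of two-set cycles as closest pairs.

## 4 Examples

**Example 4.1 (A second copy can help).** Let $X=\mathbb C$ and $G=e^{-\mathrm i\theta}\mathrm{Id}$ with $0<\theta<\frac\pi2$.

No center of size one on $\mathcal K$ is exact. Indeed, a plan $p$ optimal for $V$ is also optimal for $\{w(p)\}$, so exactness forces $w(p)=r(p)=x^\star$. Let $z_j=e^{\mathrm ij\delta}$, where $\delta=2\pi/\ell<2\theta$ and $\ell$ is an integer. Then
$$\langle Gz_j,z_{j-1}-z_j\rangle=\cos(\theta-\delta)-\cos\theta>0.$$
So $z_j$ is the solution on the segment $[z_{j-1},z_j]$, and the best plan at $z_j$ is strictly better than the best plan at $z_{j-1}$. This cannot hold all around the circle.

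A center of size two is exact. It first minimizes $|w_1|$, and outputs $0$ if $w_1=0$. Otherwise $V\subset\{w\mid\operatorname{Re}(w/w_1)\ge1\}$, and it outputs a minimizer $w_2$ of $\operatorname{Re}(e^{\mathrm i\theta}\operatorname{Log}(w_2/w_1))$. The gradient of this function is $Gw_2/|w_2|^2$, so $w_2=x^\star$.

Hence impossibility for size one does not imply impossibility for lifts. The example also shows that Theorems 3.2 and 3.3(3) need some condition on the dimension.

**Example 4.2 (The two games tested in [14]).** The first has the costs $\frac12(\|x_i-t_i\|^2+\sum_{j\ne i}\|x_i-x_j\|^2)$. Its operator is the gradient of $\frac12\sum_i\|x_i-t_i\|^2+\frac12\sum_{i<j}\|x_i-x_j\|^2$, so it has an exact center of size one. The second is $G_{\rm cyc}$ with $m=6$ and $\mathcal H=\mathbb R^3$. It has no exact center of any size, and Algorithm 1 achieves relative error $3^{-N/2}$.

By Theorem 3.7, the least size of a regular center with relative error at most $10^{-6}$ for cycles in high dimension is as follows.

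| $m$ | 3 | 4 | 6 | 12 | 100 |
|---|---|---|---|---|---|
| $\rho_m$ | $2-\sqrt3$ | $\sqrt2-1$ | $1/\sqrt3$ | $0.767\ldots$ | $0.969\ldots$ |
| $N$ | 11 | 16 | 26 | 53 | 440 |

For error $\varepsilon$ and large $m$, this size is asymptotic to $\frac m\pi\log\frac1\varepsilon$.

## 5 Conclusions

Selection by a nonintegrable upper-level game cannot be reproduced by optimizing over finitely many copies of the equilibrium set, whatever the objective. For linear paramonotone games of sufficient multiplicity, and for cycles in high dimension, the angle of the game determines the best error of a regular center exactly. In fixed dimension, or without regularity, our results give the order $e^{-\Theta(N)}$ for cycles and for the nonintegrable games of Theorem 3.2. The optimal base in those cases remains open.

## Appendix A: Known Facts

**Fact A.1 (Frobenius theorem, e.g., [11, Chap. VI]).** Let $\vartheta=dt-\sum_ka_k(\sigma,t)\,d\sigma_k$ have $C^2$ coefficients, and suppose $d\vartheta$ vanishes on $\ker\vartheta$. Through each $(\sigma_0,t_0)$ passes a unique local solution $t(\sigma)$ of $\vartheta=0$. It is $C^1$ in $(\sigma,t_0)$, with positive derivative in $t_0$.

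**Fact A.2 (Projection methods).** Let $V\in\mathcal K$.

(i) ([6, Chap. 12]) If $G$ is $\mu$-strongly monotone and $L$-Lipschitzian, then $P_V\circ(\mathrm{Id}-\mu L^{-2}G)$ is a contraction with factor $(1-\mu^2/L^2)^{1/2}$ and fixed point $x^\star$.

(ii) ([17]) Let $G$ be monotone and $1$-Lipschitzian, and let $V\subset B(0;2)$. The averaged extragradient method, using at most $2t+1$ projections, returns a point of $V$ with gap at most $C/t$, where $C$ is an absolute constant.

**Fact A.3 (Linear algebra).**

(i) If $W,W'\in\mathbb C^{n\times N}$ and $W^*W=W'^*W'$, then $W=gW'$ for some $g\in\mathrm U(n)$.

(ii) On Hermitian matrices, the derivative of $A\mapsto\operatorname{tr}e^A$ in the direction $\Delta$ is $\operatorname{tr}(e^A\Delta)$.

## Appendix B: Proof of Theorem 3.1

Say that $y$ *beats* $y'$ if $\langle G_i(y),y_i'-y_i\rangle>0$ for every $i$. The *top* of a finite set $A$ is an element that beats all the others. By monotonicity there is at most one. Let $[A]$ be the product of the convex hulls of the $b$ block projections of $A$.

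If $A$ has top $y$, then $\langle G(y),v-y\rangle>0$ for all $v\in[A]\setminus\{y\}$. By monotonicity, also $\langle G(v),y-v\rangle<0$. Hence $y$ is the unique solution of $\mathrm{VI}([A],G)$.

*Step 1: a loop in the tangent space.* Take $J$ and $\omega_i$ at $\bar x$. The span of the vectors $(\omega_i(u,v))_{i=1}^b$, for $u,v\in T(\bar x)$, meets the open positive orthant. Otherwise separation would give a weight $\alpha$ as in Definition 2.1. Absorbing coefficients, we obtain finitely many $u^l,v^l\in T(\bar x)$ with $\sum_l\omega_i(u^l,v^l)>0$ for every $i$.

The integral of $\langle(Jz)_i,dz_i\rangle$ around the triangle $0\to v\to u\to0$ is $-\frac12\omega_i(u,v)$. Concatenate the triangles for all $l$ and subdivide finely. This gives $z^1,\dots,z^\ell\in T(\bar x)$, indexed modulo $\ell$, with
$$\beta_i:=\frac1\ell\sum_j\langle(Jz^j)_i,z_i^{j-1}-z_i^j\rangle>0\qquad(\forall i).$$
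Since $\beta_i$ is the mean of these terms, there are reals $h_i^j$ with
$$h_i^{j-1}-h_i^j+\langle(Jz^j)_i,z_i^{j-1}-z_i^j\rangle=\beta_i\qquad(\forall i,j).\tag{2}$$
Scale $z$ by a small factor, and $h$ and $\beta_i$ by its square, so that $\|z^j\|\le\frac14$ and $|h_i^j|\le\frac14$. Put $\beta=\min_i\beta_i$.

*Step 2: a loop of boxes inside every small box.* For $x$ near $\bar x$ and $\varepsilon>0$, put
$$p^j=x+\varepsilon P_{T(x)}z^j+\varepsilon^2\Bigl(h_i^j\,\frac{G_i(x)}{\|G_i(x)\|^2}\Bigr)_{i=1}^b .$$
Write $G_i(p^j)=G_i(x)+(G_i(p^j)-G_i(x))$. Since $G$ is $C^1$, (2) gives
$$\varepsilon^{-2}\langle G_i(p^j),p_i^{j-1}-p_i^j\rangle\to\beta_i\quad\text{as }(x,\varepsilon)\to(\bar x,0).$$
Fix $\varepsilon_0<b^{-1/2}$ such that, whenever $\|x-\bar x\|\le\varepsilon_0$ and $0<\varepsilon\le\varepsilon_0$, the points $p^j$ are defined and
$$\|p^j-x\|\le\tfrac12\varepsilon,\qquad\langle G_i(p^j),p_i^{j-1}-p_i^j\rangle\ge\tfrac34\beta\varepsilon^2 .$$
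Let $L$ be a Lipschitz constant of $G$ on $B(\bar x;2\varepsilon_0)$. Fix $\gamma\in(0,\frac12)$ with $L\gamma\le1$ and $3L\gamma+2\gamma^2\le\beta/4$. Define
$$O(x,\varepsilon)=\{y\in B(x;\varepsilon)\mid|\langle G_i(x),y_i-x_i\rangle|<\varepsilon^2\ (\forall i)\},\qquad O_j=O(p^j,\gamma\varepsilon).$$
If $y\in O_j$, then $\|y-x\|<\varepsilon$ and $|\langle G_i(x),y_i-x_i\rangle|\le(\frac14+\gamma^2+\frac12L\gamma)\varepsilon^2<\varepsilon^2$. Thus $O_j\subset O(x,\varepsilon)$.

Let $y\in O_j$ and $y'\in O_{j-1}$, and write $p=p^j$, $q=p^{j-1}$. In each block,
$$\begin{aligned}\langle G(y),y'-y\rangle-\langle G(p),q-p\rangle={}&\langle G(y)-G(p),y'-y\rangle+\langle G(p)-G(q),y'-q\rangle\\&+\langle G(q),y'-q\rangle-\langle G(p),y-p\rangle .\end{aligned}$$
The right side has modulus at most $(3L\gamma+2\gamma^2)\varepsilon^2$. Therefore
$$\langle G_i(y),y_i'-y_i\rangle\ge\tfrac12\beta\varepsilon^2\qquad(\forall i,\ y\in O_j,\ y'\in O_{j-1}).\tag{3}$$

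*Step 3: nesting the loops.* Put $s(y,y')=\max\{\langle G(y),y'-y\rangle,\langle G(y'),y-y'\rangle\}$. We prove the following by induction on $k\ge0$.

> For each box $O(x,\varepsilon)\subset O(\bar x,\varepsilon_0)$ with $\varepsilon\le\varepsilon_0$, there is a nonempty finite family $\mathcal A$ of finite subsets of the box, each having a top, with this property. For every $A\in\mathcal A$ and every $A_0\subset A$ with $|A_0|\le k$, some $A'\in\mathcal A$ contains $A_0$ and satisfies $s(\operatorname{top}A,\operatorname{top}A')\ge\frac12\beta(\gamma^k\varepsilon)^2$.

For $k=0$, take $\{\{p^1\},\{p^2\}\}$. For $k\ge1$, let $\mathcal A_j$ be the family for $k-1$ in $O_j$, and let $U_j$ be the union of its members. Put
$$\mathcal A=\{U_{j-1}\cup C\mid 1\le j\le\ell,\ C\in\mathcal A_j\}.$$
By (3), the top of $U_{j-1}\cup C$ is the top of $C$. Let $A_0\subset U_{j-1}\cup C$ have at most $k$ elements.

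- If $|A_0\cap C|\le k-1$, apply the induction hypothesis to $A_0\cap C$ to get $C'\in\mathcal A_j$. Take $A'=U_{j-1}\cup C'$.
- Otherwise $A_0\subset C\subset U_j$. Take $A'=U_j\cup C'$ with any $C'\in\mathcal A_{j+1}$, and use (3).

This completes the induction.

*Step 4: the center.* Take the family $\mathcal A$ for $O(\bar x,\varepsilon_0)$ and $k=N(\dim X+b)$. All the sets $[A]$ lie in $B(\bar x;1)$. Choose an optimal plan for each of these finitely many sets. Let $p$ be a least one among the chosen plans, say optimal for $[A]$.

Apply Carathéodory's theorem to each block of each $w_j(p)$. It gives $A_0\subset A$ with $|A_0|\le k$ and $w(p)\in[A_0]^N$. For the set $A'$ from Step 3, the plan $p$ is feasible for $[A']$, and hence optimal for it. The two solutions are the two tops, and they satisfy $s\ge\frac12\beta\varepsilon_0^2\gamma^{2k}$. After exchanging the sets if necessary, the theorem holds with
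$$c=\min\{1,\tfrac12\beta\varepsilon_0^2\}\,\gamma^{2(\dim X+b)}.\qquad\square$$

## Appendix C: Proof of Theorem 3.2

*Proof of 1.* Translate so that $x^\circ=0$. Write $x=e^t\sigma$ with $\sigma$ on the unit sphere. The equation $\langle G(x),dx\rangle=0$ becomes
$$dt=-\frac{\langle G(e^t\sigma),d\sigma\rangle}{\langle G(e^t\sigma),\sigma\rangle}.\tag{4}$$
The denominator is at least $\mu e^t$, and $\|G(e^t\sigma)\|\le Le^t$. By Fact A.1, (4) has unique local solutions. They continue along every piecewise smooth path, since $t$ changes by at most $L/\mu$ times the length of the path. The sphere is simply connected, so the continuation does not depend on the path.

Fix $\sigma_0$, and let $\tau(\cdot,s)$ be the global solution with $\tau(\sigma_0,s)=s$. Then $\tau$ is $C^1$, $\partial_s\tau>0$, and $|\tau(\sigma,s)-s|\le\pi L/\mu$. Thus
$$\Phi(e^{\tau(\sigma,s)}\sigma)=e^s,\qquad\Phi(0)=0$$
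defines a continuous function on $X$ that is $C^1$ away from $0$. Its level sets are tangent to $G^\perp$, and its radial derivative is positive. Hence $\nabla\Phi(x)$ is a positive multiple of $G(x)$ for $x\neq0$.

If $0\in V$, then $0$ is both the unique minimizer and the solution. Otherwise the first-order condition at any minimizer of $\Phi$ over $V$ is $\mathrm{VI}(V,G)$, whose solution is unique.

*Proof of 2.* For the upper bound, run $N$ steps of Fact A.2(i) from $x^\circ$. For the lower bound, suppose a center guarantees $\varepsilon$, and take $x,x'$ from Theorem 3.1. The two sets share an output, so
$$c^N\le\|G(x)\|\,\|x-x'\|\le\varepsilon\|G(x)\|\bigl(\|x-x^\circ\|+\|x'-x^\circ\|\bigr).$$
The factor multiplying $\varepsilon$ is bounded for $x,x'\in B(\bar x;1)$. □

## Appendix D: Proof of Theorem 3.3(1)–(2)

*Proof of 1.* The operator $M$ is symmetric, commutes with $F$, and satisfies $M\ge\sec\theta\,\mathrm{Id}$. Its definition gives $M^2+F^{\mathsf T}F=2\sec\theta\,M$. Since $F+F^{\mathsf T}=2\,\mathrm{Id}$,
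$$\|(M\pm F)y\|_{M^{-1}}^2=2(\sec\theta\pm1)\|y\|^2\qquad(y\in Y).\tag{5}$$

Put $v_k=Qw_k$ and $y^\star=Qx^\star$. The vector $n_k=(M-F)y_{k-1}-Mv_k$ is normal to $QV$ at $v_k$, and $n^\star=-Fy^\star$ is normal at $y^\star$. Hence $\langle v_k-y^\star,n_k-n^\star\rangle\ge0$. Moreover,
$$\begin{aligned}(M-F)(y_{k-1}-y^\star)&=M(v_k-y^\star)+(n_k-n^\star),\\(M+F)(y_k-y^\star)&=M(v_k-y^\star)-(n_k-n^\star).\end{aligned}$$
So the $M^{-1}$-norm of the first line is at least that of the second, and also at least $\|v_k-y^\star\|_M$. By (5),
$$\|y_k-y^\star\|\le\rho\|y_{k-1}-y^\star\|,\qquad\|v_k-y^\star\|\le2\sin(\theta/2)\,\|y_{k-1}-y^\star\|.\tag{6}$$
Both claims follow, because $y_0=0$ and $\sin(\theta/2)\le\rho$.

*Proof of 2.* Let $\Phi_k$ be the objective in step $k$, viewed as a positive semidefinite quadratic form in $v_1,\dots,v_k$. Minimize $\sum_k\eta^k\Phi_k$ over $V^N$, where $0<\eta<1$, and keep the output $Q^\dagger y_N$. At a minimizer, put $\nu=\max_k\|v_k\|$.

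Optimality in $v_k$ says that $v_k$ is the $M$-projection onto $QV$ of $M^{-1}(M-F)y_{k-1}+O(\eta\nu)$. Here and below the constants depend only on $G$ and $N$. Projections are nonexpansive, so both inequalities in (6) hold with an added term $O(\eta\nu)$. Therefore
$$\|y_N-y^\star\|\le\rho^N\|y^\star\|+O(\eta\nu),\qquad\nu\le3\|y^\star\|+O(\eta\nu).$$
For small $\eta$ we get $\nu\le4\|y^\star\|$, and the relative error is at most $\rho^N+O(\eta)$. □

## Appendix E: Proof of Proposition 3.4

We first show that minimizers of quadratic forms have a span far from $\xi$. We then show that every tuple in $K$ is unitarily congruent to one with this property.

*Step 1: the set.* Index $\mathbb C^{N+1}$ by $0,\dots,N$, and let $e_0$ be the first basis vector. Define an invertible matrix $C$ by
$$(Ca)_k=a_k+\mathrm ia_{k+1}\quad(0\le k<N),\qquad(Ca)_N=\frac{1+\mathrm i\rho}{\sqrt{1-\rho^2}}\,a_N .$$
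Let $a^\star=(1,\rho,\dots,\rho^N)$ and $R=\|Ca^\star\|$. Then $R^2=(1+\rho^2)/(1-\rho^2)$ and $|(Ca^\star)_N|=\rho^NR$. Put
$$K=\{(Ca,u)\mid a\in\mathbb R^{N+1},\ a_0=1,\ u\in\mathbb C^N,\ \|(Ca,u)\|\le R\},\qquad\xi=(Ca^\star,0).$$
We divide $K$ and $\xi$ by $R$ at the end.

Since $e^{-\mathrm i\theta}(1+\mathrm i\rho)=1-\mathrm i\rho$, every real vector $a$ satisfies
$$\langle e^{-\mathrm i\theta}Ca^\star,Ca\rangle=\sum_{k<N}\rho^k(a_k-\rho a_{k+1})+\rho^Na_N=a_0 .\tag{7}$$
Thus $\langle e^{-\mathrm i\theta}\xi,\cdot\rangle$ is constant on $K$, and $\xi$ solves the variational inequality.

Write $C^*C=D+\mathrm iE$. Here $D$ is positive diagonal with $De_0=e_0$, and $E$ is real, skew-symmetric and tridiagonal. Put $T=\mathrm iD^{-1}E$ and $\kappa=\tan\theta$. Both $D\pm\mathrm iE$ are positive definite, so the eigenvalues of $T$ lie in $(-1,1)$. The matrix $C^*CT=\mathrm iE-ED^{-1}E$ is Hermitian, so $T$ is self-adjoint for the inner product of the norm $\|C\cdot\|$. Equation (7) reads $(\cos\theta\,D+\sin\theta\,E)a^\star=e_0$, that is,
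$$\cos\theta\,(\mathrm{Id}-\mathrm i\kappa T)a^\star=e_0 .\tag{8}$$

*Step 2: stationary tuples.* Let $\mathcal M$ be the affine space of real $(N+1)\times N$ matrices whose row $0$ consists of ones. Put $\Gamma(A)=A^{\mathsf T}C^*CA$. Suppose that $A\in\mathcal M$ is a stationary point of $\operatorname{tr}(\Pi\,\Gamma(\cdot))$ on $\mathcal M$ for some Hermitian $\Pi>0$. We claim that
$$\|C(a^\star-Az)\|\ge\rho^NR\qquad(\forall z\in\mathbb C^N).\tag{9}$$

Write $\Pi=\Pi_1+\mathrm i\Pi_2$ with $\Pi_1$ real symmetric and $\Pi_2$ real skew-symmetric. The gradient of $\operatorname{tr}(\Pi\,\Gamma(A))$ is $2(DA\Pi_1-EA\Pi_2)$. By stationarity, it vanishes outside row $0$. Hence, for some vector $d$,
$$A+TA\Lambda=e_0d^{\mathsf T},\qquad\Lambda=\mathrm i\Pi_2\Pi_1^{-1}.$$
The matrix $\Lambda$ is similar to the Hermitian matrix $\mathrm i\Pi_1^{-1/2}\Pi_2\Pi_1^{-1/2}$, whose entries are purely imaginary. So $\Lambda$ has an eigenbasis $v_1,\dots,v_N$, and its real eigenvalues $t_1,\dots,t_N$ are symmetric about $0$, counting multiplicity. They lie in $(-1,1)$ because $\Pi_1\pm\mathrm i\Pi_2>0$.

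Each $Av_j$ is a multiple of $(\mathrm{Id}+t_jT)^{-1}e_0$. Consequently, for each $z$ there is a polynomial $p$ of degree at most $N-1$ with
$$Az=q(T)^{-1}p(T)e_0,\qquad q(\lambda)=\prod_{j=1}^N(1+t_j\lambda)=\prod_{t_j>0}(1-t_j^2\lambda^2).$$
The second product shows that $0<q\le1$ on $(-1,1)$, and that $q(\lambda_0)\ge1$ at $\lambda_0=-\mathrm i/\kappa$.

By (8), $a^\star-Az=q(T)^{-1}f(T)a^\star$, where
$$f(\lambda)=q(\lambda)-\cos\theta\,(1-\mathrm i\kappa\lambda)p(\lambda).$$
This polynomial has degree at most $N$, and $f(\lambda_0)=q(\lambda_0)$. Hence $f/q(\lambda_0)=1-\cos\theta\,(1-\mathrm i\kappa\lambda)\tilde p$ for some $\tilde p$ of degree at most $N-1$. Using the self-adjointness of $T$ and then (8),
$$\|C(a^\star-Az)\|\ge\|Cf(T)a^\star\|=q(\lambda_0)\,\|C(a^\star-\tilde p(T)e_0)\|.$$
Since $T$ is tridiagonal, coordinate $N$ of $\tilde p(T)e_0$ is zero. The last norm is therefore at least $|(Ca^\star)_N|=\rho^NR$. This proves (9).

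*Step 3: domination.* We claim that for every $A\in\mathcal M$ there is $A'\in\mathcal M$ satisfying (9) and $\Gamma(A')\le\Gamma(A)$.

For $s\ge1$, the function $\operatorname{tr}\exp\bigl(s(\Gamma(\cdot)-\Gamma(A))\bigr)$ is coercive on $\mathcal M$ and equals $N$ at $A$. It therefore has a minimizer $A_s$, and
$$\Gamma(A_s)\le\Gamma(A)+\frac{\log N}s\,\mathrm{Id}.\tag{10}$$
By Fact A.3(ii), $A_s$ is stationary in the sense of Step 2, with $\Pi=\exp\bigl(s(\Gamma(A_s)-\Gamma(A))\bigr)>0$. So $A_s$ satisfies (9). By (10) the matrices $A_s$ are bounded. Let $A'$ be a cluster point as $s\to\infty$. Inequality (10) passes to the limit, and so does (9) for each fixed $z$.

*Step 4: two congruent copies.* Let $W$ be the matrix with columns $w_1,\dots,w_N\in K$. Its upper block is $CA$ with $A\in\mathcal M$, and its lower block is some $U\in\mathbb C^{N\times N}$. Take $A'$ from Step 3 and put
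$$W'=\begin{pmatrix}CA'\\ \bigl(U^*U+\Gamma(A)-\Gamma(A')\bigr)^{1/2}\end{pmatrix}.$$
Then $W'^*W'=W^*W$. The columns of $W'$ have the same norms as those of $W$, so they lie in $K$. By (9), the distance from $\xi$ to their complex span is at least $\rho^NR$.

By Fact A.3(i), $W=g_1W'$ for some unitary $g_1$. Thus all $w_j$ lie in $g_1K$, and $g_1\xi$ is at distance at least $\rho^NR$ from their complex span $\mathcal W$. Put $g_2=(2P_{\mathcal W}-\mathrm{Id})g_1$. The reflection $2P_{\mathcal W}-\mathrm{Id}$ is unitary and fixes every $w_j$. Hence all $w_j$ also lie in $g_2K$, and
$$\|g_1\xi-g_2\xi\|=2\,d(g_1\xi,\mathcal W)\ge2\rho^NR .$$
Dividing by $R$ completes the proof. □

## Appendix F: Proof of Theorem 3.7

Put $\theta_m=\frac\pi2-\frac\pi m$.

*Proof of 1.* Let $\bar x$ consist of $m$ distinct points on a line, and let $e\in\mathcal H$ be a unit vector orthogonal to that line. Fix $i$. Let $u$ equal $e$ in block $i-1$ and let $v$ equal $e$ in block $i$, with all other blocks zero. Then $u,v\in T(\bar x)$.

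Since $m\ge3$, we have $\omega_i(u,v)=-1$ and $\omega_l(u,v)=0$ for $l\ne i$. Any weight in Definition 2.1 therefore has $\alpha_i=0$. As $i$ was arbitrary, $G$ is nonintegrable at $\bar x$ for $b=m$.

Suppose a center has relative error $\varepsilon<\infty$, and take $x,x'$ from Theorem 3.1. By (1) and $\|F\|=\sec\theta_m$,
$$c^N\le\sec\theta_m\,|x|_G\,|x-x'|_G\le\varepsilon\sec\theta_m\,|x|_G\,(|x|_G+|x'|_G).$$
The factor multiplying $\varepsilon$ is bounded for $x,x'\in B(\bar x;1)$. Decreasing $c$ gives the claim.

*Proof of 2.* Apply Theorem 3.3(1) with $\theta=\theta_m$.

*Proof of 3.* Let $n=2N+1$. Identify a subspace of $\mathcal H$ with $\mathbb C^2\otimes\mathbb C^n$, which has real dimension $8N+4$. For small $s>0$, put
$$\varphi_j=(\cos s,\ e^{-2\pi\mathrm ij/m}\sin s)\in\mathbb C^2,\qquad\zeta=\varphi_j^*\varphi_{j-1}=\cos^2s+e^{2\pi\mathrm i/m}\sin^2s .$$
Then $|\zeta|\le1$, and
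$$1-\zeta^m=2m\sin(\pi/m)\,e^{-\mathrm i\theta_m}\sin^2s+O(s^4).$$
Thus $1-\zeta^m$ is a positive multiple of $e^{-\mathrm i\theta(s)}$, where $\theta(s)\in(0,\frac\pi2)$ and $\theta(s)\to\theta_m$ as $s\to0$. Take $K$ and $\xi$ from Proposition 3.4 for the angle $\theta(s)$. With $\mathbb B$ the closed unit ball of $\mathbb C^n$, put
$$V_g=(\varphi_1\otimes\mathbb B)\times\dots\times(\varphi_{m-1}\otimes\mathbb B)\times(\varphi_m\otimes gK)\in\mathcal K_\times .$$
These sets have the form in Lemma 3.5, with $Z=\prod_j(\varphi_j\otimes\mathbb B)$ and $\psi(x)$ the coefficient of $\varphi_m$ in $x_m$.

For a nonempty closed convex $K'\subset\mathbb C^n$, the projection of $\varphi_{j-1}\otimes y$ onto $\varphi_j\otimes K'$ is $\varphi_j\otimes P_{K'}(\zeta y)$. Hence, for $y\in gK$, the point
$$\Xi y=(\varphi_1\otimes\zeta y,\ \dots,\ \varphi_{m-1}\otimes\zeta^{m-1}y,\ \varphi_m\otimes y)$$
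is a cycle of $V_g$ exactly when $y=P_{gK}(\zeta^my)$. This equation is $\mathrm{VI}(gK,(1-\zeta^m)\mathrm{Id})$, which $g\xi$ solves.

Each edge of $\Xi y$ is the tensor product of a fixed vector with $y$, and $\zeta\varphi_1\neq\varphi_m$. So there is $\chi>0$ with $|\Xi y|_G=\chi\|y\|$ for all $y\in\mathbb C^n$. By Lemma 3.5, one output serves two sets whose cycles have seminorm $\chi$ and are at $|\cdot|_G$-distance at least $2\chi\tan^N(\theta(s)/2)$. The relative error is therefore at least $\tan^N(\theta(s)/2)$. Let $s\to0$. □
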